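# The Price of Rank Reduction in Multivariate Kernel Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Reduced rank multivariate kernel ridge regression estimates a vector-valued function while restricting the dimension spanned by its components. Wang and Zhou (2020) conjectured that it is always preferable to elementwise kernel ridge regression when the true function has low rank. We examine this conjecture for Matérn kernels, independent Gaussian errors and regular designs, such as uniform random ones.

In $L_q$ with $2\le q\le4$, the conjecture holds up to a constant factor, for every low rank function and a wide range of ridge parameters. For every $q>4$ it fails by a power of the sample size $n$, even with the true rank and the best deterministic ridge parameter. Two responses sharing one regression function, which depends on $n$, suffice. For a fixed rank constraint, we find the exact worst-case rate in every $L_q$, $q\ge2$.

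For linear functionals, the loss affects all reduced rank methods. With a fixed number of responses, no rank deficient estimator is root-$n$ consistent uniformly over rank one functions in a Sobolev ball and functionals of unit $L_2$ norm. The elementwise estimator is.

## 1 Introduction

When several responses depend on the same input, their regression functions often span a space of small dimension. Reduced rank methods estimate this structure and discard whatever falls outside it. Mukherjee and Zhu (2011) introduced the kernel version, and Foygel et al. (2012) treated additive models. Wang and Zhou (2020) gave an $L_2$ convergence rate for the kernel version. Guided by that rate and by $L_2$ simulations, they conjectured that rank reduction is always worthwhile if the true function has low rank.

Later work supplies upper bounds that favor rank reduction. Brogat-Motte et al. (2022) find settings where it improves the $L_2$ guarantee, and Kostic et al. (2023) prove sharp rates for learning Koopman operators. Without a rank constraint, optimal rates in Hilbert norms are known (Li et al., 2023). For one response, Tuo and Zou (2024) treat the uniform norm and linear functionals. We know of no result showing that a correct rank constraint worsens the convergence rate of kernel ridge regression.

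In this work we show that it can, and we determine when. Suppose there are $p$ responses and the smoother has about $m$ degrees of freedom. The rank constraint can discard a component whose squared $L_2$ norm is of order $\sqrt{pm}/n$. This is small next to the elementwise variance $pm/n$. However, the component may live on a set of volume $1/m$, and its squared $L_q$ norm is then larger by the factor $m^{1-2/q}$. For fixed $p$, the two quantities cross at $q=4$, whatever the smoothness $\nu$ and the input dimension $d$.

Under the assumptions of Section 3, we prove the following.

- Theorem 1 confirms the conjecture up to a constant for $2\le q\le4$. For $q=2$ the constant tends to one when the rank is $o(m)$.
- Theorem 2 gives the exact $L_q$ rate for a fixed rank constraint, with $p$ allowed to grow. It yields counterexamples for every $q>4$.
- Theorem 3 extends the counterexamples to arbitrary data-driven tuning, provided $p\ge C\log(2n)$ and the selected rank is at most a small fraction of $p$.
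- Theorem 4 gives the minimax rate for linear functionals among all estimators whose rank is at most a fixed fraction of $p$. For fixed $p$, the mean squared error is of order $n^{-4\nu/(4\nu+d)}$, against $n^{-1}$ without the constraint.

The closest earlier result is that of Cai and Zhang (2018). They identify $p+\sqrt{pm}$ as the squared signal strength needed to estimate a right singular subspace of an $m\times p$ matrix in white noise. We need a version for the unequal weights of a ridge smoother, and a lower bound for one prescribed, localized signal. Lemma B.1 is in the spirit of the gap-free projection bounds of Luo et al. (2021). Yan and Levin (2024) study a different effect of localization, on entrywise eigenvector estimation. The random signs in the proof of Theorem 4 are Ingster's device, and the resulting rate is his squared testing rate (Ingster and Suslina, 2003).

## 2 Background and methodology

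### 2.1 Elementwise kernel ridge regression

Let $\Omega\subset\mathbb R^d$ be compact and convex, with nonempty interior. Integrals are taken against the uniform probability measure on $\Omega$. Let $\Psi$, with $\Psi(0)=1$, be the Matérn kernel whose reproducing kernel Hilbert space $\mathcal H$ equals $H^\nu(\Omega)$ with an equivalent norm, where $\nu>d/2$.

The target is $F=(f_1,\dots,f_p)^T$ with $f_j\in\mathcal H$. At design points $x_1,\dots,x_n$ we observe
$$Y=\Theta+Z\in\mathbb R^{n\times p},\qquad \Theta_{ij}=f_j(x_i).$$
Write $K=(\Psi(x_i-x_j))_{ij}$. For $\lambda>0$, put
$$w(x)=(K+n\lambda I)^{-1}\big(\Psi(x-x_i)\big)_{i\le n},\qquad S=K(K+n\lambda I)^{-1}.$$
The elementwise estimator is $\tilde F(x)=Y^Tw(x)$.

### 2.2 Reduced rank multivariate kernel ridge regression

The rank of $G=(g_1,\dots,g_p)^T$ is the dimension of $\mathrm{span}\{g_j\}$. It equals the dimension of the span of the values $G(x)\in\mathbb R^p$. Let $\|G\|_{\mathcal H}^2=\sum_j\|g_j\|_{\mathcal H}^2$. The reduced rank estimator $\hat F$ minimizes
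$$\frac1n\sum_{i,j}\big(Y_{ij}-g_j(x_i)\big)^2+\lambda\|G\|_{\mathcal H}^2\quad\text{subject to}\quad \mathrm{rank}(G)\le r_1 .$$
Our $\lambda$ is $p\lambda_1$ in the notation of Wang and Zhou. The solution is
$$\hat F=P\tilde F,$$
where $P$ projects onto the top $r_1$ eigenvectors of $Y^TSY$ (Mukherjee and Zhu, 2011). Ties are broken uniformly at random, and $P^\perp=I-P$.

Let $|\cdot|$ be the Euclidean norm, and let $\|G\|_q$ be the $L_q$ norm of $|G(\cdot)|$. Throughout, $2\le q\le\infty$ and
$$a=1-\frac2q,\qquad b=\frac{2\nu}d>1,\qquad m=\lambda^{-1/b}.$$
The risk and the function class are
$$\mathcal R_q(G,F)=\mathbb E\|G-F\|_q^2,\qquad \mathcal A_r(R)=\{F:\mathrm{rank}(F)\le r,\ \|F\|_{\mathcal H}\le R\}.$$
Expectations are conditional on the design.

## 3 Theoretical properties

All theorems are stated under the following two assumptions. Write $\|g\|_n^2=n^{-1}\sum_ig(x_i)^2$.

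**Assumption 1.** The entries of $Z$ are independent $N(0,1)$ variables.

**Assumption 2.** There are $A\ge1$ and $0<\eta\le\lambda_0$ such that, for all $g\in\mathcal H$,
$$\|g\|_2^2\le A\big(\|g\|_n^2+\eta\|g\|_{\mathcal H}^2\big).$$
Here $\lambda_0$ is a constant depending only on $\Omega,\nu,A$, fixed in Appendix A.

A condition of this kind is also used by Tuo and Zou (2024). For large $n$, independent uniform points satisfy it with probability at least $1-1/n$, with $A=2$ and $\eta=(C\log n/n)^b$ (Proposition A.4). In particular, $\eta=o(1/n)$.

Unless stated otherwise, positive constants $c,C$ and those implicit in $\asymp$ depend only on $\Omega,\nu,A,q$.

**Theorem 1.** *Let $F$ have rank $r$, where $1\le r\le r_1\le p$. Let both estimators use the same $\lambda\in[\eta,\lambda_0]$.*

*(i) We have*
$$\mathcal R_q(\hat F,F)\le C\left\{1+\sqrt{\frac mp}\left(\frac{\min(r,m)}m\right)^{2/q}\right\}\mathcal R_q(\tilde F,F).$$
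*For $q\le4$, the expression in braces is at most $2$.*

*(ii) If $r\le m$, then $\mathcal R_2(\hat F,F)\le\{1+C(r/m)^{1/4}\}\,\mathcal R_2(\tilde F,F)$.*

The theorem needs no eigenvalue gap and no bound on $p$ or $\|F\|_{\mathcal H}$.

We turn to worst-case rates, in the range
$$\eta\le \frac p{nR^2}\le1. \tag{1}$$
For uniform random designs and large $n$, this range contains the natural scaling $R^2=p$, whatever $p$ is. Put $N=nR^2$ and
$$M_*=\Big(\frac N{\sqrt p}\Big)^{\frac1{b+1/2}},\qquad M=\min\Big\{N^{\frac1{b+1-a}},\ M_*,\ \Big(\frac Np\Big)^{\frac1b}\Big\},\qquad \tilde M=\Big(\frac Np\Big)^{\frac1{b+1-a}}.$$

**Theorem 2.** *Suppose that (1) holds and $1\le r\le r_1<p$. Constants may also depend on $r_1$, and infima are over deterministic $\lambda>0$.*

*(i) We have*
$$\inf_\lambda\sup_{F\in\mathcal A_r(R)}\mathcal R_q(\hat F,F)\asymp R^2M^{a-b}.$$
*Moreover, there is $f$ with $\|f\|_{\mathcal H}\le R$ such that, for every unit $v\in\mathbb R^p$,*
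$$\inf_\lambda\mathcal R_q(\hat F,fv)\ge cR^2M^{a-b}.$$

*(ii) For $q<\infty$,*
$$\inf_\lambda\sup_{F\in\mathcal A_r(R)}\mathcal R_q(\tilde F,F)\asymp R^2\tilde M^{a-b}.$$
*For $q=\infty$, the same holds with an extra factor $\log(2\tilde M)$ in the upper bound.*

The first and third terms of $M$ are at least $\tilde M$, so any loss comes from $M_*$. When $q=2$, the term $M_*$ is a weighted geometric mean of the other two. It is therefore invisible in an $L_2$ analysis.

**Example 1 (a counterexample).** Take a uniform random design, $p=R^2=2$, $r=r_1=1$ and $v=(1,1)^T/\sqrt2$. The two responses then have the same regression function. Let $q>4$ and $\nu_q=\nu-d/2+d/q$. For $F=fv$ as in Theorem 2,
$$\inf_\lambda\mathcal R_q(\hat F,F)\asymp n^{-\frac{4\nu_q}{4\nu+d}},\qquad \inf_\lambda\mathcal R_q(\tilde F,F)\le Cn^{-\frac{2\nu_q}{2\nu_q+d}},$$
with an extra $\log n$ in the second bound if $q=\infty$. The first rate is polynomially slower. For $d=\nu=1$ and $q=\infty$, the two are $n^{-2/5}$ and $n^{-1/2}\log n$.

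**Example 2 (many responses).** Keep the design, fix $r_1$, and let $R^2=p$. Then $M<\tilde M$ exactly when
$$p<n^{\frac{1-4/q}{\,2\nu/d+2/q\,}}. \tag{2}$$
For $q>4$, polynomially many responses are thus needed before rank reduction breaks even.

In practice, $\lambda$ and $r_1$ are chosen from data. Once $p$ is logarithmic in $n$, no selection rule that returns a small rank repairs the loss.

**Theorem 3.** *There are $c,C>0$ with the following property. Suppose that (1) holds and $C\log(2n)\le p\le M_*/C$. Then there is $F\in\mathcal A_1(R)$ such that, with probability at least $1/2$,*
$$\inf_{\lambda>0}\ \min_{1\le r_1\le cp}\ \|\hat F-F\|_q^2\ \ge\ cR^2M_*^{a-b}.$$

This covers validation, generalized cross validation, and an oracle that sees both $F$ and the data. In Example 2, it gives a polynomial loss whenever $p\ge C\log(2n)$ lies below the bound (2) by a power of $n$.

## 4 Other reduced rank estimators

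The loss in Section 3 comes from selecting the subspace by least squares. A near-best $L_q$ approximation of $\tilde F$ of rank at most $r_1$ avoids it, by the triangle inequality. For linear functionals, no such repair exists. Define
$$\mathcal R_{\rm lin}(G,F)=\sup_{\|h\|_2\le1}\mathbb E\Big|\int(G-F)h\Big|^2,$$
where $h$ is scalar and nonrandom. This risk measures how well one fitted function serves for weighted averages, in the spirit of the plug-in property of Bickel and Ritov (2003).

**Theorem 4.** *Suppose that (1) holds and $1\le r\le r_1\le(1-\gamma)p$ for some $\gamma>0$. Constants may also depend on $\gamma$.*

*(i) Over all estimators $G$,*
$$\inf_G\sup_{F\in\mathcal A_r(R)}\mathcal R_{\rm lin}(G,F)\asymp\frac pn.$$
*A suitably tuned $\tilde F$ attains this rate.*

*(ii) Over all estimators $G$ of rank at most $r_1$,*
$$\inf_G\sup_{F\in\mathcal A_r(R)}\mathcal R_{\rm lin}(G,F)\asymp\frac pn+R^{\frac{2d}{4\nu+d}}\Big(\frac{\sqrt p}n\Big)^{\frac{4\nu}{4\nu+d}}.$$
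*A suitably tuned $\hat F$ attains this rate.*

For fixed $p$ we may take $\gamma=1/p$. Discarding even one output direction then destroys the uniform root-$n$ rate on functions of rank one. The lower bound also applies to nuclear norm relaxations tuned to return rank at most $r_1$.

## 5 Discussion

Read as a comparison of $L_q$ risks up to constants, with $q\ge2$, the conjecture of Wang and Zhou holds in our setting exactly when $q\le4$. It holds with asymptotic constant one in the $L_2$ loss that motivated it, provided $r=o(m)$. It does not extend to uniform approximation or to linear functionals.

As usual for worst-case bounds, the hard functions depend on $n$. We have not determined the exact $L_q$ rate for growing $r_1$, and Theorem 3 does not cover bounded $p$. Finally, for $q>2$ the elementwise estimator serves only as the benchmark named in the conjecture. Nonlinear methods can improve on it (Donoho et al., 1995).

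## Appendix A. Properties of the reproducing kernel Hilbert space

Put $m_0=\eta^{-1/b}$, $\tau^2=\mathrm{tr}\,S^2$ and $B=\int ww^T$. For $g\in\mathcal H$, let $g(X)=(g(x_i))_{i\le n}$ and $g_\lambda=g(X)^Tw$. We write $\mu_j(\cdot)$ for the $j$th largest eigenvalue, and $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm Fr}$ for the operator and Frobenius norms. The following propositions are proved in Appendix C.

**Proposition A.1.** *For $\lambda\ge\eta$, $z\in\mathbb R^n$ and $g\in\mathcal H$,*
$$\|z^Tw\|_q^2\le Cm^a\,\frac{z^TSz}n,\qquad \|g_\lambda-g\|_q^2\le Cm^{a-b}\|g\|_{\mathcal H}^2.$$
*Also $\sup_x|w(x)|^2\le Cm/n$, $\tau^2\le Cm$, and $|\int wh|^2\le C/n$ whenever $\|h\|_2\le1$.*

**Proposition A.2.** *For every integer $k\ge1$ there are disjoint cubes $Q_1,\dots,Q_k\subset\Omega$ of measure $\asymp1/k$, and $L_2$-orthonormal functions $\psi_j$ supported in $Q_j$, such that every $g\in\mathrm{span}\{\psi_j\}$ satisfies*
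$$\|g\|_{\mathcal H}^2\le Ck^b\|g\|_2^2,\qquad \|g\|_n^2\le C\|g\|_2^2.$$

**Proposition A.3.** *There is $c_0\in(0,1]$, depending only on $\Omega,\nu,A$, such that for all $\lambda>0$ and integers $1\le l\le c_0\min(m,m_0)$,*
$$\tau^2\ge l/4,\qquad \mu_l(B)\ge c/n.$$

We set $\lambda_0=c_0^b$, so that $m_0\ge1/c_0$.

**Proposition A.4.** *For independent uniform design points and large $n$, Assumption 2 holds with $A=2$ and $\eta=(C\log n/n)^b$, with probability at least $1-1/n$.*

## Appendix B. Proofs of the theorems

We use Gaussian concentration for Lipschitz functions. We also use the fact that the extreme singular values of an $l\times p$ standard Gaussian matrix, $l\ge p$, have means in $[\sqrt l-\sqrt p,\sqrt l+\sqrt p]$ (Davidson and Szarek, 2001). For $s_i\ge0$ and independent standard normal $z_i$, Lemma 1 of Laurent and Massart (2000) states that each of the inequalities
$$-2|s|\sqrt t\ \le\ \sum_is_i(z_i^2-1)\ \le\ 2|s|\sqrt t+2t\max_is_i \tag{B.1}$$
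fails with probability at most $e^{-t}$.

Let $H=Z^TSZ-(\mathrm{tr}\,S)I$. Applying (B.1) on a $1/4$-net of the sphere with at most $9^p$ points gives
$$\Pr\big\{\|H\|_{\rm op}>C(\tau\sqrt{p+t}+p+t)\big\}\le2e^{-t}. \tag{B.2}$$
When $\Theta=\theta v^T$ with $|v|=1$, we have
$$Y^TSY-(\mathrm{tr}\,S)I=H+\Delta,\qquad \Delta=(\theta^TS\theta)vv^T+v\theta^TSZ+Z^TS\theta v^T. \tag{B.3}$$

Two lemmas control what the projection discards, from above and from below. A third handles oversmoothing.

**Lemma B.1.** *If $\mathrm{rank}(F)\le r_1$, then $D=\|S^{1/2}\Theta P^\perp\|_{\rm op}$ satisfies $\mathbb ED^2\le C(p+\sqrt p\,\tau)$.*

**Lemma B.2.** *There is $c_*>0$, depending only on $r_1$, with the following property. If $p>r_1$, $\Theta=\theta v^T$, $|v|=1$ and $|\theta|^2\le c_*(p+\sqrt p\,\tau)$, then $\mathbb E|P^\perp v|^2\ge c_*$.*

A *bump with parameters $(k,\epsilon)$* is a target $F=fv$, where $|v|=1$ and $f=\epsilon\psi_1$ comes from Proposition A.2. With $\theta=f(X)$, it satisfies
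$$\|F\|_{\mathcal H}^2\le Ck^b\epsilon^2,\qquad|\theta|^2\le Cn\epsilon^2.$$
Hölder's inequality gives $\|G\|_q^2\ge ck^a\int_{Q_1}|G|^2$ for every $G$. Since $P^\perp\hat F=0$ and $|\hat F|\le|\tilde F|$, it follows that
$$\|\hat F-F\|_q^2\ge ck^a\epsilon^2|P^\perp v|^2, \tag{B.4}$$
$$\|\hat F-F\|_q^2\ge ck^a\epsilon^2\quad\text{whenever}\quad\int_{Q_1}|\tilde F|^2\le\epsilon^2/4. \tag{B.5}$$

**Lemma B.3.** *For a bump with parameters $(k,\epsilon)$ and $0<m'\le m_0$,*
$$\mathbb E\sup_{\lambda:\,m\le m'}\int_{Q_1}|\tilde F|^2\le C\,\frac{m'}k\Big(\epsilon^2+\frac pn\Big).$$

### B.1 Proof of Theorem 1

Put $F_\lambda=\Theta^Tw$, $\beta=F_\lambda-F$ and $\xi=Z^Tw$. Then
$$\tilde F-F=\beta+\xi,\qquad\hat F-F=\beta+P\xi-P^\perp F_\lambda. \tag{B.6}$$
Apply Proposition A.1 to $z=\Theta P^\perp u$. Taking the supremum over unit $u$ gives $\|P^\perp F_\lambda\|_\infty^2\le CmD^2/n$. Summing over an orthonormal basis gives
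$$\|P^\perp F_\lambda\|_2^2\le C\|S^{1/2}\Theta P^\perp\|_{\rm Fr}^2/n\le CrD^2/n.$$
Interpolate, using also $\|\cdot\|_2\le\|\cdot\|_\infty$, and apply Lemma B.1. For every $\lambda\ge\eta$,
$$\mathbb E\|P^\perp F_\lambda\|_q^2\le Cm^a\min(r,m)^{2/q}\,\frac{p+\sqrt{pm}}n. \tag{B.7}$$
For $\lambda\in[\eta,\lambda_0]$, Proposition A.3 gives
$$\mathcal R_q(\tilde F,F)\ge\mathcal R_2(\tilde F,F)\ge p\,\mathrm{tr}\,B\ge cpm/n. \tag{B.8}$$

*Part (i).* We have $\|\beta+P\xi\|_q\le2\|\beta\|_q+\|\tilde F-F\|_q$. Jensen's inequality gives $\|\beta\|_q^2\le\mathcal R_q(\tilde F,F)$. The bound now follows from (B.6)–(B.8). For $q\le4$, the second term in braces is at most $\sqrt{r/p}\le1$.

*Part (ii).* The components of $\beta$ span a space of dimension at most $r$. Let $\Pi$ be the $L_2$ projection onto it, applied componentwise. Proposition A.1 gives $\mathbb E\|\Pi\xi\|_2^2\le Crp/n$. By orthogonality,
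$$\mathbb E\|\beta+P(I-\Pi)\xi\|_2^2\le\|\beta\|_2^2+\mathbb E\|\xi\|_2^2=\mathcal R_2(\tilde F,F).$$
The rest of the error is $P\Pi\xi-P^\perp F_\lambda$, whose mean squared norm is at most $Cr(p+\sqrt{pm})/n$. By (B.8) and $r\le\min(m,p)$, this is at most $C\sqrt{r/m}\,\mathcal R_2(\tilde F,F)$. Minkowski's inequality completes the proof. ∎

### B.2 Proof of Theorem 2

By (1), both $M$ and $\tilde M$ lie in $[1,m_0]$. The definition of $M$ gives
$$T:=NM^{-b}=\max\{M^{1-a},\sqrt{pM},p\},\qquad R^2M^{a-b}=M^aT/n. \tag{B.9}$$

**Upper bounds.** Let $1\le m\le m_0$. The triangle inequality in $L_{q/2}$ gives $\|G\|_q^2\le\sum_j\|g_j\|_q^2$. Hence $\|\beta\|_q^2\le CR^2m^{a-b}$. The first component of $\xi$ satisfies
$$\mathbb E\|\xi_1\|_q^2\le C\ell m/n, \tag{B.10}$$
where $\ell=1$ for $q<\infty$ and $\ell=\log(2m)$ for $q=\infty$.

For finite $q$, (B.10) follows from $|w(x)|^2\le Cm/n$ and Gaussian moments. For $q=\infty$, recall that $\mathcal H$ embeds in a Hölder space of some order $\alpha\in(0,1)$. Also $\mathbb E\|\xi_1\|_{\mathcal H}^2\le\mathrm{tr}\,K/(n\lambda)^2=1/(n\lambda^2)$. Replacing $\Omega$ by a net of mesh $\lambda^{1/\alpha}$ therefore costs $C/n$ in mean square. The Gaussian maximal inequality on this net gives (B.10).

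Thus $\mathcal R_q(\tilde F,F)\le C(R^2m^{a-b}+\ell pm/n)$. Taking $m=\tilde M$ proves the upper bound in (ii).

The map $z\mapsto\|z^Tw\|_q$ is $C\sqrt{m^a/n}$-Lipschitz. Concentration on a $1/2$-net of the unit sphere of $\mathbb R^p$ yields
$$\mathbb E\|P\xi\|_q^2\le r_1\,\mathbb E\sup_{|u|=1}\|(Zu)^Tw\|_q^2\le C(\ell m+pm^a)/n.$$
Take $m=M$. By (B.7) and (B.9), each term of $\hat F-F$ in (B.6) contributes at most $CM^aT/n$. For $q=\infty$, this uses $\log(2M)\le C\sqrt{pM}$. The upper bound in (i) follows.

**Lower bound in (i).** We use a bump with $k=\lceil M\rceil$. We choose a small $\delta$, then a small $\kappa$, then a large $L$, in that order.

*Case 1: $T\le Lp$.* Take $\epsilon^2=\kappa p/n$. For small $\kappa$, we have $\|F\|_{\mathcal H}\le R$ and $|\theta|^2\le c_*p$. Lemma B.2 and (B.4) give, for every $\lambda$,
$$\mathcal R_q(\hat F,F)\ge cM^ap/n\ge cM^aT/(Ln).$$

*Case 2: $T>Lp$.* Then $M>Lp$ by (B.9). Take $\epsilon^2=\kappa T/n$, so that $\|F\|_{\mathcal H}\le R$ for small $\kappa$. If $L\ge1/\kappa$, then also $p/n\le\epsilon^2$.

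*Case 2.1: $m\le\delta M$.* With $m'=\delta M$, the bound in Lemma B.3 is at most $2C\delta\epsilon^2$. Fix $\delta$ so that this is at most $\epsilon^2/16$. By Markov's inequality and (B.5), with probability at least $3/4$,
$$\|\hat F-F\|_q^2\ge cM^aT/n\quad\text{for all }m\le\delta M\text{ and all }r_1. \tag{B.11}$$

*Case 2.2: $m>\delta M$ and $T=\sqrt{pM}$.* Put $l=\lfloor c_0\delta M\rfloor$. For large $L$, we have $l\ge4p+1$. Proposition A.3 gives $\tau^2\ge c_0\delta M/8$. Hence $|\theta|^2\le C\kappa\sqrt{pM}\le c_*\sqrt p\,\tau$ for small $\kappa$. Lemma B.2 and (B.4) give the claim.

*Case 2.3: $m>\delta M$ and $T=M^{1-a}$.* Keep the same $l$. For a unit vector $u$ in the range of $P$,
$$u^T(\hat F-F)=(Zu)^Tw+(u^Tv)(f_\lambda-f).$$
Let $w'$ be obtained by projecting each component of $w$ onto the $L_2$ orthogonal complement of $f_\lambda-f$. The deterministic matrix $B'=\int w'w'^T$ differs from $B$ by rank at most one. So $\mu_{l-1}(B')\ge\mu_l(B)\ge c/n$, and
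$$\|\hat F-F\|_q^2\ge u^TZ^TB'Zu\ge\frac cn\,\sigma_{\min}^2(Z'),$$
where $Z'$ is an $(l-1)\times p$ standard Gaussian matrix. Since $l-1\ge4p$, the expectation is at least $cM/n=cM^aT/n$.

In each of Cases 1 and 2, the function $f$ does not depend on $\lambda$ or $v$. This proves (i).

**Lower bound in (ii).** Let $m'=\max(\tilde M,1/c_0)\le m_0$. If $m>m'$, Proposition A.3 bounds the risk below by $cp\tilde M/n=cR^2\tilde M^{a-b}$.

If $m\le m'$, take a bump in $\mathcal A_1(R)$ with $k=\lceil Lm'\rceil$ and $\epsilon^2=cR^2k^{-b}$. For large $L$, Proposition A.1 gives
$$\int_{Q_1}|F_\lambda|^2\le C(m/k)\epsilon^2\le\epsilon^2/4.$$
Hence the risk is at least $\|\beta\|_q^2\ge ck^a\epsilon^2\ge cR^2\tilde M^{a-b}$. ∎

### B.3 Proof of Theorem 3

We have $M_*^b\sqrt{pM_*}=N$ and $p\le M_*$. Hence $M_*\le(N/p)^{1/b}\le m_0$. Take the bump with $k=\lceil M_*\rceil$ and $\epsilon^2=\kappa\sqrt{pM_*}/n=\kappa R^2M_*^{-b}$. The constant $C$ of the theorem is chosen last.

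The argument for (B.11) covers all $m\le\delta M_*$, with probability at least $3/4$. By (B.4), it remains to show that, with probability at least $3/4$, we have $|P^\perp v|\ge c$ for all $m>\delta M_*$ and $r_1\le cp$.

Fix such an $m$, and put $\omega=\sqrt p\,\tau$. Let $\zeta\in(0,1)$ be an absolute constant, specified below. Proposition A.3 gives $\tau^2\ge c_0\delta M_*/8$. For small $\kappa$ and large $C$, we therefore have
$$p\le\tau^2\le n,\qquad p\le\omega\le n,\qquad|\theta|^2\le\zeta^2\omega.$$
Outside an event of probability $O(e^{-c\zeta^2p})$, the following hold, with $C_1\ge1$ absolute:
$$\|H\|_{\rm op}\le C_1\omega,\quad|\mathrm{tr}\,H|\le4\sqrt p\,\omega,\quad|v^THv|\le4\zeta\omega,\quad\|\Delta\|_{\rm op}\le5\zeta\omega,\quad\|H\|_{\rm Fr}^2\ge\frac{p\omega^2}{10}. \tag{B.12}$$

The first three bounds follow from (B.1) and (B.2). The fourth holds when $|Z^TS\theta|\le2\sqrt p\,|\theta|$.

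For the last, note that by (B.1) a sum of $j$ independent copies of a nonnegative Gaussian quadratic form falls below half its mean with probability at most $e^{-j/16}$. Split $Z=(Z_1,Z_2)$ into $\lfloor p/2\rfloor$ and $\lceil p/2\rceil$ columns. Apply this fact to $\|SZ_2\|_{\rm Fr}^2$, and then, given $Z_2$, to $\|Z_1^TSZ_2\|_{\rm Fr}^2$. This yields $\|H\|_{\rm Fr}^2\ge(p^2-1)\tau^2/8\ge p\omega^2/10$.

On (B.12), since $p$ is large, the positive eigenvalues of $H$ sum to at least
$$\frac12\Big(\frac{\|H\|_{\rm Fr}^2}{\|H\|_{\rm op}}-|\mathrm{tr}\,H|\Big)\ge\frac{p\omega}{40C_1}.$$
They sum to at most $r_1C_1\omega+p\max(\mu_{r_1}(H),0)$. With $c_1=1/(80C_1)$, it follows that $\mu_{r_1}(H)\ge c_1\omega$ for all $r_1\le c_1p/C_1$.

We now pass to all $m>\delta M_*$. The matrices $S$ increase with $m$ in the semidefinite order, so $\|S-S'\|_{\rm op}\le|\mathrm{tr}\,S-\mathrm{tr}\,S'|$. They therefore have an $n^{-2}$-net of size at most $n^3+1$. Since $p\ge C\log(2n)$, with probability at least $3/4$ the bounds (B.12) hold on the whole net and $\|Y\|_{\rm op}^2\le16n$.

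On this event, take any $S'$ in the family and a nearest net point $S$. With $H$ and $\omega$ belonging to $S$,
$$Y^TS'Y-(\mathrm{tr}\,S)I=H+\Delta',\qquad\|\Delta'\|_{\rm op}\le5\zeta\omega+16/n\le6\zeta\omega.$$
By Weyl's inequality, the projection $P$ belonging to $S'$ satisfies
$$10\zeta\omega\ge v^T(H+\Delta')v\ge(c_1-6\zeta)\omega|Pv|^2-(C_1+6\zeta)\omega|P^\perp v|^2.$$
Taking $\zeta=c_1/32$ gives $|P^\perp v|^2\ge c_1/(2c_1+2C_1)$. ∎

### B.4 Proof of Theorem 4

The second term of the rate in (ii) equals $R^2M_*^{-b}=\sqrt{pM_*}/n$.

**Upper bounds.** For $\lambda\ge\eta$ and $\|h\|_2\le1$, Proposition A.1 gives
$$\Big|\int\beta h\Big|^2\le C\lambda R^2,\qquad\mathbb E\Big|\int\xi h\Big|^2\le\frac{Cp}n,\qquad\Big|\int P^\perp F_\lambda h\Big|^2\le\frac{CD^2}n.$$
For (i), take $\lambda=p/N$. For (ii), take $m=\min\{M_*,(N/p)^{1/b}\}$ and use (B.6) and Lemma B.1.

**The lower bound $p/n$.** Take $k=1$ in Proposition A.2. Let $h=\psi_1$ and $F=\psi_1\vartheta$, with $\vartheta\in\{\pm c/\sqrt n\}^p$. For small $c$, these functions lie in $\mathcal A_1(R)$ by (1), and $\int Fh=\vartheta$. Changing one sign gives a Kullback–Leibler divergence of at most $1/2$. Assouad's lemma bounds the risk of any estimator below by a constant times $p/n$.

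**The lower bound $R^2M_*^{-b}$.** Take $k=\lceil M_*\rceil$ and $\epsilon^2=\kappa R^2M_*^{-b}$. Draw $v$ uniformly from the unit sphere and, independently, uniform signs $\sigma_j$. Set
$$h_\sigma=k^{-1/2}\sum_{j\le k}\sigma_j\psi_j,\qquad F=\epsilon h_\sigma v.$$
For small $\kappa$, this function lies in $\mathcal A_1(R)$.

Let $G$ have rank at most $r_1$, and let $P_G^\perp$ project onto the orthogonal complement of its values. Then $\mathrm{tr}\,P_G^\perp\ge\gamma p$ and
$$\Big|\int(G-F)h_\sigma\Big|\ge\epsilon|P_G^\perp v|.$$
It suffices to show that $\mathbb E|P_G^\perp v|^2\ge\gamma/2$ under this prior.

The vectors $\theta_j=\epsilon k^{-1/2}\psi_j(X)$ are orthogonal. They satisfy $\sum_j|\theta_j|^4\le Cn^2\epsilon^4/k\le\zeta p$, where $\zeta=C\kappa^2$. Let $\mathbb E_0$ denote expectation under $F=0$, and let $L_v$ be the likelihood ratio averaged over the signs. For an independent copy $v'$ of $v$ and $\rho=v^Tv'$,
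$$\mathbb E_0L_vL_{v'}=\prod_j\cosh(\rho|\theta_j|^2)\le e^{\zeta p\rho^2/2}.$$
Put $J=\mathbb E_v[(L_v-1)vv^T]$. The even moments of $\sqrt p\,\rho$ are at most those of a standard normal variable. Therefore
$$\mathbb E_0\|J\|_{\rm Fr}^2\le\mathbb E\big[\rho^2(e^{\zeta p\rho^2/2}-1)\big]\le\frac{(1-\zeta)^{-3/2}-1}p.$$
Since $\mathbb E_vvv^T=I/p$ and $\|P_G^\perp\|_{\rm Fr}\le\sqrt p$,
$$\mathbb E|P_G^\perp v|^2=\frac{\mathbb E_0\mathrm{tr}\,P_G^\perp}p+\mathbb E_0\mathrm{tr}(P_G^\perp J)\ge\gamma-\sqrt{(1-\zeta)^{-3/2}-1}.$$
For small $\kappa$, this is at least $\gamma/2$. ∎

## Appendix C. Proofs of Propositions and Lemmas

### C.1 Proof of Proposition A.1

On a bounded Lipschitz domain, the Gagliardo–Nirenberg inequality states that $\|g\|_\infty\le C\|g\|_2^{1-1/b}\|g\|_{H^\nu}^{1/b}$ (Brezis and Mironescu, 2019). By Young's inequality, for every $t>0$,
$$\|g\|_\infty^2\le Ct\big(\|g\|_2^2+t^{-b}\|g\|_{\mathcal H}^2\big). \tag{C.1}$$
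Put $\|g\|_\lambda^2=\|g\|_n^2+\lambda\|g\|_{\mathcal H}^2$. For $\lambda\ge\eta$, Assumption 2 gives $\|g\|_2^2\le A\|g\|_\lambda^2$. Then (C.1) gives $\|g\|_\infty^2\le Cm\|g\|_\lambda^2$, and interpolation gives $\|g\|_q^2\le Cm^a\|g\|_\lambda^2$.

Direct calculation shows that $\|z^Tw\|_\lambda^2=z^TSz/n$. For every $\lambda>0$, the normal equations give $\|g-g_\lambda\|_\lambda^2=\lambda\langle g,g-g_\lambda\rangle_{\mathcal H}$, and hence
$$\|g-g_\lambda\|_\lambda^2\le\lambda\|g\|_{\mathcal H}^2. \tag{C.2}$$
This proves the two displayed bounds. Taking suprema over unit $z$, with $q=\infty$ and $q=2$, bounds $|w(x)|$ and $|\int wh|$. Finally, $\tau^2=\sum_i|w(x_i)|^2$. ∎

### C.2 Proof of Proposition A.2

Divide a fixed cube inside $\Omega$ into $\lceil(2k)^{1/d}\rceil^d$ equal open cubes. At least $k$ of them contain at most $n/k$ design points. On $k$ such cubes, place normalized translates and dilates $\psi_j$ of one smooth, compactly supported function.

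Then $\|\psi_j\|_\infty^2\le Ck$, so $\|\psi_j\|_n^2\le C$. Because the supports are disjoint, every $g$ in the span satisfies $\|g\|_n^2\le C\|g\|_2^2$. For a fixed integer $s\ge\nu$, it also satisfies $\|g\|_{H^s(\mathbb R^d)}\le Ck^{s/d}\|g\|_2$. Interpolation between $L_2$ and $H^s$ gives $\|g\|_{\mathcal H}\le Ck^{\nu/d}\|g\|_2$. ∎

### C.3 Proof of Proposition A.3

Let $g$ lie in the span given by Proposition A.2 with $k=l$. Then $\max(\lambda,\eta)\|g\|_{\mathcal H}^2\le Cc_0^b\|g\|_2^2$. For small $c_0$, Assumption 2 and (C.2) give
$$\|g\|_2^2\le2A\|g\|_n^2,\qquad\|g-g_\lambda\|_n^2\le\tfrac14\|g\|_n^2,\qquad\|g-g_\lambda\|_2^2\le A(\lambda+\eta)\|g\|_{\mathcal H}^2\le\tfrac14\|g\|_2^2.$$
Thus $z=g(X)$ ranges over an $l$-dimensional space. On this space, $|Sz|\ge|z|/2$ and
$$z^TBz=\|g_\lambda\|_2^2\ge\|g\|_2^2/4\ge c|z|^2/n.$$
The min-max principle gives both claims. ∎

### C.4 Proof of Proposition A.4

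We use the intrinsic Bernstein inequality (Tropp, 2015, Theorem 7.3.1; see Minsker, 2017, for the passage to operators). Let $U_i$ be independent, centered, self-adjoint operators with $\|U_i\|_{\rm op}\le L$ and $\sum_i\mathbb EU_i^2\preceq V$. Then, for $t\ge\|V\|_{\rm op}^{1/2}+L/3$,
$$\Pr\Big\{\Big\|\sum_iU_i\Big\|_{\rm op}>t\Big\}\le C\,\frac{\mathrm{tr}\,V}{\|V\|_{\rm op}}\exp\Big(-\frac{t^2/2}{\|V\|_{\rm op}+Lt/3}\Big).$$

Give $\mathcal H$ the squared norm $\|g\|_2^2+\eta\|g\|_{\mathcal H}^2$, and let $\phi_x$ represent evaluation at $x$. By (C.1), $\|\phi_x\|^2\le L:=Cm_0$. The operator $\Sigma=\int\phi_x\otimes\phi_x$ has trace at most $L$. Its norm lies in $[c,1]$, where the lower bound comes from the constant function.

Take $U_i=\phi_{x_i}\otimes\phi_{x_i}-\Sigma$, $V=nL\Sigma$ and $t=n/2$. The failure probability is at most $CLe^{-cn/L}$, which is at most $1/n$ when the constant in $\eta$ is large. Outside this event, every $g\in\mathcal H$ satisfies
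$$\|g\|_2^2-\|g\|_n^2\le\tfrac12\big(\|g\|_2^2+\eta\|g\|_{\mathcal H}^2\big).$$
Rearranging proves the proposition. ∎

### C.5 Proof of Lemma B.1

We may assume $r_1<p$. The kernel of $\Theta$ has dimension at least $p-r_1$, and $Yu=Zu$ on it. By the min-max principle,
$$\mu_{r_1+1}(Y^TSY)\le\mathrm{tr}\,S+\|H\|_{\rm op}.$$
Let $\Pi$ project onto the range of $S^{1/2}\Theta$, and put $U=\|\Pi S^{1/2}Z\|_{\rm op}$. The matrix $\Pi S^{1/2}$ is a deterministic contraction of rank at most $p$, so $\mathbb EU^2\le Cp$.

Take a unit $u$ in the range of $P^\perp$, and put $t=|S^{1/2}\Theta u|$. Expanding $u^TY^TSYu$ gives
$$t^2-2tU+\mathrm{tr}\,S-\|H\|_{\rm op}\le\mathrm{tr}\,S+\|H\|_{\rm op}.$$
Hence $D^2\le4U^2+4\|H\|_{\rm op}$, and (B.2) finishes the proof. ∎

### C.6 Proof of Lemma B.2

By rotation invariance, the law of $|P^\perp v|$ does not depend on $v$. Let $\tau_0\ge1$ be a constant depending on $r_1$, specified in Case 2.

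*Case 1: $\tau\le\tau_0\sqrt p$.* For small $c_*$, we have $|\theta|^2\le p$. Draw $v$ uniformly from the sphere, and let $\mathcal E=\{|P^\perp v|\le t\}$. Let $\Pr_0$ be the joint law when $\theta=0$. Under it, $v$ is independent of $P$.

Given $P$, the cone over $\mathcal E$ inside the unit ball lies in the product of a unit $r_1$-ball and a $(p-r_1)$-ball of radius $t$. A product of two unit balls lies in a ball of radius $\sqrt2$. Comparing volumes gives
$$\Pr\nolimits_0(\mathcal E)\le2^{p/2}t^{p-r_1}.$$
Since $p-r_1\ge p/(r_1+1)$, this is at most $e^{-2p}$ for some $t=t(r_1)>0$.

The Kullback–Leibler divergence of the true joint law from $\Pr_0$ is $|\theta|^2/2\le p/2$. Data processing gives
$$\Pr(\mathcal E)\le\frac{p/2+\log2}{2p}\le\frac12.$$
Thus $\mathbb E|P^\perp v|^2\ge t^2/2$.

*Case 2: $\tau>\tau_0\sqrt p$.* Put $\omega=\sqrt p\,\tau\ge p$ and $W=H+\Delta$, as in (B.3). Since $|\theta|^2\le2c_*\omega$, Gaussian moments and (B.2) give
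$$(\mathbb E\|\Delta\|_{\rm Fr}^4)^{1/4}\le C(|\theta|^2+\sqrt p\,|\theta|)\le C\sqrt{c_*}\,\omega,\qquad(\mathbb E\|W\|_{\rm op}^4)^{1/4}\le C\omega. \tag{C.3}$$

For a symmetric matrix $V$, define $\Gamma(V)=(\mu_{r_1}(V)I-V)_+$, where the subscript denotes the positive part. Then $\Gamma(W)=\Gamma(W)P^\perp$ and $\|\Gamma(W)\|_{\rm op}\le2\|W\|_{\rm op}$.

Taking the positive part is $1$-Lipschitz in the Frobenius norm. Adding $sI$ changes the positive part by at most $|s|$ in operator norm. With Weyl's inequality, these facts give $\|\Gamma(W)-\Gamma(H)\|_{\rm op}\le2\|\Delta\|_{\rm Fr}$. Therefore
$$|\Gamma(H)v|\le2\|W\|_{\rm op}|P^\perp v|+2\|\Delta\|_{\rm Fr}. \tag{C.4}$$

We claim that $\Gamma=\Gamma(H)$ satisfies $\mathbb E|\Gamma v|^2\ge c\omega^2$. Its law is invariant under orthogonal conjugation, so
$$\mathbb E|\Gamma v|^2\ge(p-1)\mathbb E\Gamma_{12}^2,\qquad\mathbb E(\Gamma_{11}-\Gamma_{22})^2=4\,\mathbb E\Gamma_{12}^2.$$

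Let $H'$ and $\Gamma'$ be the leading principal blocks of order $r_1+1$. The matrix $H+\Gamma-\mu_{r_1}(H)I$ is positive semidefinite with rank at most $r_1-1$. Hence the two smallest eigenvalues of $H'+\Gamma'-\Gamma_{11}I$ coincide. Let $\chi$ be the gap between the two smallest eigenvalues of $H'$. Weyl's inequality gives $\chi\le2\|\Gamma'-\Gamma_{11}I\|_{\rm Fr}$, and so
$$\mathbb E\chi^2\le4r_1(r_1+5)\,\mathbb E\Gamma_{12}^2.$$

Now $H'/\tau$ has the law of $\sum_i(s_i/\tau)(z_iz_i^T-I)$. Here $s_i\in[0,1]$ are the eigenvalues of $S$, and the $z_i$ are independent $N(0,I_{r_1+1})$ vectors. Along any sequence with $\tau\to\infty$, Lyapunov's theorem gives convergence to a nondegenerate Gaussian law on symmetric matrices of order $r_1+1$. That limit has simple eigenvalues almost surely.

By Fatou's lemma, there are $\tau_0$ and $c$, depending only on $r_1$, such that $\mathbb E\chi^2\ge c\tau^2$ whenever $\tau\ge\tau_0$. This proves the claim.

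Combining the claim with (C.3), (C.4) and the Cauchy–Schwarz inequality gives
$$c\omega\le C\omega\,(\mathbb E|P^\perp v|^4)^{1/4}+C\sqrt{c_*}\,\omega.$$
For small $c_*$, the quantity $\mathbb E|P^\perp v|^2\ge\mathbb E|P^\perp v|^4$ is thus bounded below by a positive constant depending only on $r_1$. Decreasing $c_*$ once more completes the proof. ∎
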